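\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\def\E{\mathrm{E}}
\def\Var{\mathrm{Var}}
\def\dv{\mathrm{div}}
\def\Rn{\mathbb{R}^{n}}
\def\T{\mathcal{T}}
\def\W{\mathcal{W}}
\def\bs{\mathbf{s}}
\def\br{\mathbf{r}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}

\begin{document}
\title{A short proof of the fundamental equation\\ of zero-bit watermarking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In zero-bit watermarking, the embedder adds a weak host-dependent signal to
a content, and the detector tests for its presence. Furon studied the pairs
of embedding and detection functions in which each is the best for the other
in the Pitman--Noether sense. Without attack, and when derivatives may be
taken under the integral sign, these are the pairs whose embedding function
is proportional to the gradient of the detection function, and whose
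detection function solves a `fundamental' partial differential equation. His
proof inverts the embedding map, differentiates a Jacobian determinant and
bounds a flux at infinity. We prove the same equivalence with one
first-order rule, used twice, and one integration by parts without boundary
term. The embedding map no longer has to be invertible.
\end{abstract}

\section{Introduction}
A side-informed embedder sees the host $\bs$ and outputs
$\bs+\theta\bw(\bs)$, where the gain $\theta$ is small. A blind detector
compares a statistic $t(\br)$ of the received signal to a threshold. The
main theorem of T.~Furon's framework \cite[Prop.~1]{Furon} says when $\bw$
and $t$ are each the best choice given the other. For a host density $p$,
without attack and under the regularity conditions of Sect.~\ref{sub:reg},
this happens with efficiency $\eta$ if and only if $\bw\propto\nabla t$ and
$\eta pt+\dv(p\nabla t)=0$. This article gives a simpler proof of both
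implications.

\subsection{Motivations from the applications}
The theorem turns the design of a scheme into an eigenvalue problem. Spread
spectrum, proportional embedding and JANIS \cite{Janis}, which already
embeds along the gradient of the detector, are among its solutions. The
original proof, however, assumes that $\bs\mapsto\bs+\theta\bw(\bs)$ is
invertible for small $\theta$. This fails for some of the solutions
themselves (Sect.~\ref{sec:sol}), so a proof without inversion also has a
wider scope.

\subsection{Motivations from earlier proofs}
The only proof of the theorem known to us is that of
\cite[Sect.~III and first appendix]{Furon}. P.~Comesa\~na, N.~Merhav and
M.~Barni \cite{CMB} discuss it, but work in another asymptotic regime. That
proof \emph{constructs} the best detector, which is the locally most
powerful test. It writes the density of the watermarked signal by a change
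of variables, and differentiates the inverse map, its Jacobian matrix and
the determinant of this matrix. It then checks that the resulting statistic
is centered, by the Gauss theorem on growing balls, and normalizes it by the
Fisher information.

Related computations appear in other fields. Q.~Liu and D.~Wang \cite{SVGD}
obtain the same differential operator, known there as the Stein operator,
from a one-to-one perturbation of the identity. M.~Jankowiak and
F.~Obermeyer \cite{JO} link the derivative of a density to the derivative
along sample paths through the continuity equation and the divergence
theorem. This suggests a shortcut around the Jacobian, but applying the
divergence theorem to an arbitrary detector leaves a boundary term to
control for each competitor. On the embedding side, Furon's bound is a
counterpart of the Wasserstein--Cram\'er--Rao inequality of W.~Li and
J.~Zhao \cite{LZ}, whose equality case is studied in \cite{NM}.

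Our observation is that the theorem does not require any detector to be
constructed. The function $t$ is given, and its optimality can be decided by
perturbing it on compact sets. There the calculus is immediate, and nothing
has to be checked at infinity. The tools are classical, and we claim only
their arrangement. The first-order rule is that of the matched filter and of
H.~Hotelling's canonical correlations \cite{Hotelling}, which K.~Lee
\textit{et al.} \cite{Lee} use to design embedding and detection functions
on a finite alphabet. Working with compactly supported functions is the
usual way to treat the continuity equation \cite[Ch.~8]{AGS}.

\section{Setting and notation}\label{sec:not}
The host $\bs\in\Rn$ has density $p$, and $\E$ is the expectation over
$\bs$. We write `a.e.' for the Lebesgue measure and `a.s.' for the law of
the host. The density is $C^{1}$ on an open set $\Omega$ whose complement
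has measure zero. This covers smooth hosts ($\Omega=\Rn$) and flat hosts
($\Omega$ is the union of the open cells).

A \emph{bump} is a smooth function with compact support in $\Omega$. We use
the basic lemma of the calculus of variations: if $g$ is locally integrable
on $\Omega$ and $\int\varphi g=0$ for every bump $\varphi$, then $g=0$ a.e.

\subsection{Embedding side}
The competing embedding functions form a vector space $\W$ of $C^{1}$ maps
$\bv:\Rn\to\Rn$ with $\E\{\|\bv\|^{2}\}<\infty$. It contains the maps whose
components are bumps, and is otherwise arbitrary.

\subsection{Detection side}
The detector receives $\bs$ under $\mathcal{H}_{0}$, and
$\bs+\theta\bv(\bs)$ with $\theta>0$ under $\mathcal{H}_{1}$. The competing
detection functions form a vector space $\T$ of maps $u:\Rn\to\mathbb{R}$
with $\E\{u^{2}\}<\infty$. It contains the bumps, and is otherwise
arbitrary.

\subsection{Efficiency and optimality}
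The slope and the efficiency per element of a pair are
\begin{equation}\label{eq:eff}
D(u,\bv)=\left.\frac{\partial}{\partial\theta}
\E\{u(\bs+\theta\bv(\bs))\}\right|_{\theta=0},
\qquad
\eta(u,\bv)=\frac{D(u,\bv)^{2}}{\Var\{u\}\,\E\{\|\bv\|^{2}\}},
\end{equation}
the latter being defined when its denominator is positive. A \emph{scheme}
is a pair $(t,\bw)\in\T\times\W$ such that
\begin{equation}
\E\{t\}=0,\qquad \E\{t^{2}\}=1,\qquad \E\{\|\bw\|^{2}\}=n,\qquad
c:=D(t,\bw)>0 .
\end{equation}
Its efficiency is $c^{2}/n$, as in \cite[Eq.~(6)]{Furon}. The denominator in
(\ref{eq:eff}) simply spares us from normalizing the competitors.

As in \cite[Sect.~III-C]{Furon}, the scheme is \emph{optimal} when $t$
maximizes $\eta(\cdot,\bw)$ over $\T$ and $\bw$ maximizes $\eta(t,\cdot)$
over $\W$.

\subsection{Regularity}\label{sub:reg}
Furon differentiates under the integral sign in two ways
\cite[Eqs.~(7) and (18)--(19)]{Furon}. We keep these two assumptions.
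\begin{itemize}
\item[(C1)] There is a function $\dot p$, locally integrable on $\Omega$,
such that $D(u,\bw)=\int u\dot p$ for all $u\in\T$.
\item[(C2)] The function $t$ is twice differentiable a.e., and
$D(t,\bv)=\E\{\bv^{T}\nabla t\}$ for all $\bv\in\W$.
\end{itemize}
The integrals are understood to converge absolutely, so $p\nabla t$ is
locally integrable on $\Omega$. In \cite{Furon}, $\dot p$ is the derivative
of $p(\cdot|\mathcal{H}_{1})$ at $\theta=0$. We assume no formula for it,
nor that the Fisher information $\int\dot p^{2}/p$ is finite.

\section{Derivation of the fundamental equation}\label{sec:proof}
Both optimizations follow one rule. Let $\ell$ be a linear form and
$\langle\cdot,\cdot\rangle$ a positive semidefinite symmetric bilinear form
on a vector space. Let $\langle e,e\rangle>0$ and $\ell(e)>0$. Then
\begin{equation}\label{eq:rule}
e\text{ maximizes }\frac{\ell(x)^{2}}{\langle x,x\rangle}
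\quad\Longleftrightarrow\quad
\ell=a\langle e,\cdot\rangle\text{ for some constant }a ,
\end{equation}
and evaluation at $e$ shows that $a=\ell(e)/\langle e,e\rangle$. Indeed,
with this value of $a$, the ratio along the line $e+\epsilon x$ has
derivative $2a(\ell(x)-a\langle e,x\rangle)$ at $\epsilon=0$, and this must
vanish at a maximum. The converse is the Cauchy--Schwarz inequality.

\subsection{Optimality of the detection function}\label{sub:det}
Apply (\ref{eq:rule}) to $\ell=D(\cdot,\bw)$ and the covariance. Since $t$
is centered, it is the best detector if and only if, for some $a$,
\begin{equation}\label{eq:det}
D(u,\bw)=a\,\E\{ut\}\qquad\text{for all }u\in\T ,
\end{equation}
and then $a=c$. By (C1), the two sides differ by $\int u(\dot p-apt)$. If
this is zero for all bumps, then $\dot p=apt$ a.e., and it is zero for all
$u$. Hence it is enough to check (\ref{eq:det}) on bumps.

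For a bump $\varphi$,
\begin{equation}\label{eq:bump}
D(\varphi,\bw)=\E\{\bw^{T}\nabla\varphi\}=-\int\varphi\,\dv(p\bw).
\end{equation}
The first equality holds by dominated convergence, the difference quotients
being bounded by $\|\bw\|\sup\|\nabla\varphi\|$. The second holds because
$\varphi p\bw$ is $C^{1}$ with compact support. Therefore (\ref{eq:det}) is
equivalent to
\begin{equation}\label{eq:detpde}
a\,pt+\dv(p\bw)=0\quad\text{a.e.}
\end{equation}

\subsection{Optimality of the embedding function}\label{sub:emb}
By (C2), $\ell=D(t,\cdot)$ is linear. Apply (\ref{eq:rule}) with the form
$\E\{\bv^{T}\bv'\}$. The function $\bw$ is the best embedder if and only if,
for some $b$, we have $\E\{\bv^{T}\nabla t\}=b\,\E\{\bv^{T}\bw\}$ for all
$\bv\in\W$, and then $b=c/n$. Since the components of $\bv$ may be arbitrary
bumps, this is equivalent to
\begin{equation}\label{eq:emb}
p\nabla t=b\,p\bw\quad\text{a.e.}
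\end{equation}

\subsection{Synthesis}\label{sub:syn}
A function which is zero a.e. vanishes wherever it is continuous, and its
derivative vanishes wherever it exists. So (\ref{eq:emb}) implies
$\dv(p\nabla t)=b\,\dv(p\bw)$ a.e. With $k_{w}=1/b$ and $\eta=ab$, the pair
of conditions (\ref{eq:detpde}), (\ref{eq:emb}) is thus equivalent to
\begin{equation}\label{eq:fund}
\bw=k_{w}\nabla t\quad\text{a.s.},\qquad\qquad
\eta\,pt+\dv(p\nabla t)=0\quad\text{a.e.}
\end{equation}
Whenever these hold, $ab=c^{2}/n$, so the constant $\eta$ is the efficiency
of the scheme. By the same remark on null functions, both identities then
hold at every point of $\Omega$ where $p>0$ and $t$ is twice differentiable.
This completes the proof of the theorem, which is recorded below as
Proposition~\ref{prop:main}.

\section{A family of solutions}\label{sec:sol}
Take $n=1$ and a standard Gaussian host. Let $\T=\W$ be the space of $C^{1}$
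functions with polynomially bounded derivative. With $H_{k}$ the monic
Hermite polynomial of degree $k\geq1$, the polynomial family of \cite{Furon}
is
\begin{equation}
t_{k}=H_{k}/\sqrt{k!},\qquad w_{k}=H_{k-1}/\sqrt{(k-1)!}.
\end{equation}
Dominated convergence gives $D(u,v)=\E\{vu'\}$, which is (C2), and an
integration by parts gives (C1). The identities $H_{k}'=kH_{k-1}$ and
$(pH_{k-1})'=-pH_{k}$ yield (\ref{eq:fund}) with $\eta=k$. Every scheme of
the family is therefore optimal.

For odd $k\geq3$, the map $s\mapsto s+\theta w_{k}(s)$ is a polynomial of
even degree, and is not injective for any $\theta>0$. These schemes lie
outside the invertibility assumption of \cite{Furon}.

\section{Conditions, limitations, and an extension}

\subsection{Conditions}
Section~\ref{sec:proof} establishes the following statement, which is
\cite[Prop.~1]{Furon}.

\begin{prop}\label{prop:main}
In the attack-free setting of Sect.~\ref{sec:not}, let $(t,\bw)$ be a scheme
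satisfying (C1) and (C2), and let $\eta>0$. The scheme is optimal with
efficiency $\eta$ if and only if $\bw=k_{w}\nabla t$ a.s. for some
$k_{w}>0$, and
\[
\eta\,pt+\dv(p\nabla t)=0\quad\text{a.e.}
\]
In that case $k_{w}=\sqrt{n/\eta}$, and both identities hold at every point
of $\Omega$ where $p>0$ and $t$ is twice differentiable.
\end{prop}

In particular, they hold on all of $\Rn$ when $p$ is positive and $C^{1}$
and $t$ is twice differentiable everywhere. The constant $k_{t}$ of
\cite{Furon} is $1/c$, so that $k_{t}k_{w}=1/\eta$.

The other conditions listed in \cite[Sect.~V-A]{Furon} concern the limit
$n\to\infty$. They justify efficiency as a criterion through the
Pitman--Noether theorem \cite[Sect.~III.C.3]{Poor}, and the equivalence does
not need them. One may also restrict all competitors to repeating one rule
over i.i.d. blocks of fixed size and summing the statistics. The ratio
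(\ref{eq:eff}) then equals that of a single block, and the proposition
applies with $n$ the block size.

\subsection{Limitations}
Here, as in \cite{Furon}, optimality means that neither side gains by
changing alone. It cannot be read as a joint maximum, even a local one. In
Sect.~\ref{sec:sol}, the detector $u=t_{k}\cos\epsilon+t_{k+1}\sin\epsilon$
with the embedder $u'$ has efficiency $\E\{u'^{2}\}=k+\sin^{2}\epsilon$.

The constraint $\E\{\bw\}=0$ is mentioned in \cite[Sect.~II-A]{Furon}. It is
absent from the optimization and from the conditions of the proposition, and
the solution $w_{1}=1$ violates it, so we have not imposed it. The same
proof handles it if $\W$ contains the constant maps. When $\bw$ and its
competitors must be centered, apply Sect.~\ref{sub:emb} to the maps
$\bv-\E\{\bv\}$. This replaces $\nabla t$ by $\nabla t-\E\{\nabla t\}$ in
(\ref{eq:emb}), hence in (\ref{eq:fund}).

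\subsection{Extension to arbitrary host densities}
This subsection is not needed for Proposition~\ref{prop:main}. Condition
(C1) was used only to pass from bumps to all detectors. For locally
Lipschitz detectors, a truncation does this instead, and no density has to
be differentiated.

\begin{prop}\label{prop:weak}
Let $p$ be any density, and take $\Omega=\Rn$ in the definition of bumps.
Instead of (C1) and (C2), assume that every $u\in\T$ is locally Lipschitz
and that $D(u,\bv)=\E\{\bv^{T}\nabla u\}$ on $\T\times\W$, with absolute
convergence. A scheme is optimal with efficiency $\eta$ if and only if
$\bw=k_{w}\nabla t$ a.s. for some $k_{w}>0$, and
\begin{equation}\label{eq:weak}
\E\{\nabla t^{T}\nabla\varphi\}=\eta\,\E\{t\varphi\}
\quad\text{for every bump }\varphi .
\end{equation}
\end{prop}

\begin{IEEEproof}
Optimality is still equivalent to (\ref{eq:det}) together with
(\ref{eq:emb}). Given (\ref{eq:emb}), equation (\ref{eq:weak}) with
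$\eta=ab$ says that $\E\{\bw^{T}\nabla u\}=a\,\E\{ut\}$ for all bumps $u$.
It remains to extend this identity to $\T$.

It extends to Lipschitz functions with compact support, because their
mollifications converge uniformly, with gradients converging boundedly a.e.
Now let $u\in\T$, let $\chi$ be a bump equal to $1$ near the origin, and set
$\chi_{R}=\chi(\cdot/R)$. The identity for $\chi_{R}u$ gives
\[
\left|\E\{\chi_{R}(\bw^{T}\nabla u-aut)\}\right|
=\left|\E\{u\,\bw^{T}\nabla\chi_{R}\}\right|
\leq\frac{\sup\|\nabla\chi\|}{R}\sqrt{n\,\E\{u^{2}\}} .
\]
Letting $R\to\infty$, dominated convergence gives the identity for $u$.
\end{IEEEproof}

\section{Conclusion}
The slope of the test is linear in the detection function and in the
embedding function, so on each side optimality is a first-order condition.
Under Furon's differentiability assumptions, both conditions can be checked
on bumps, where they give the gradient rule and the fundamental equation.
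The inverse map, the Jacobian calculus, the flux at infinity and the Fisher
information all disappear from the proof.

\end{document}
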